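# A CAPACITY CRITERION FOR STRONG CONVERGENCE OF BLOCK-ITERATIVE HYBRID STEEPEST-DESCENT SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a self-adaptive block-iterative scheme for a variational inequality over the common fixed points of finitely many nonexpansive mappings in a Hilbert space. The governing mapping is continuous, strongly monotone and bounded on bounded sets. Every iteration uses the whole family, in a fixed number of freely changing blocks with weights bounded below. The relaxation parameters $\alpha_k$ may lie anywhere in $[0,1]$. We prove strong convergence when the steps $t_k$ are not summable and $(t_k,\alpha_k)$ satisfy an explicit capacity condition. These conditions are also necessary for convergence on all problems if the blocks may contain auxiliary nonexpansive mappings whose displacements are dominated by those of the family. Without auxiliary mappings they remain necessary in three cases: $\limsup\alpha_k<1$; $\{\alpha_k\}$ is monotone; $\liminf\alpha_k>0$ and $\{t_k\}$ is non-increasing. For example, let $t_k=1/(k+1)$, let $\alpha_k=1/2$ at the indices $\lfloor j^b\rfloor$, $b\ge1$, and let $\alpha_k=1$ elsewhere. Then the scheme always converges if and only if $b<3/2$, whereas in finite dimensions it converges for every $b$.

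*2020 Mathematics Subject Classification:* 47J25, 47J20, 47H09.

*Keywords and phrases:* Variational inequality; common fixed points; nonexpansive mappings; relaxation parameters.

## 1. Introduction

Let $H$ be a real Hilbert space, let $T_1,\dots,T_m$ be nonexpansive mappings on $H$ with $C=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$, and let $F:H\to H$ be strongly monotone. We look for a point

$$p_*\in C\quad\text{with}\quad\langle Fp_*,p_*-p\rangle\le0\quad\forall p\in C.\tag{1}$$

For one mapping $T$ and a Lipschitzian $F$, Yamada [18] extended Halpern's iteration [10] to the hybrid steepest-descent method $x^{k+1}=(I-t_k\mu F)Tx^k$. Besides a restriction on the variation of the steps, its convergence requires the condition

**(t)** $t_k\in(0,1)$, $t_k\to0$ and $\sum_kt_k=\infty$.

He, Liu and Qin [11] treated boundedly Lipschitzian $F$ by choosing $\mu$ adaptively. Buong and Dang [4] then considered the block-iterative scheme

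$$x^{k+1}=U_{k,s}\cdots U_{k,1}(I-t_k\mu_kF)x^k,\qquad U_{k,j}=(1-\alpha_k)I+\alpha_k\sum_{i\in L^{k,j}}\omega_{k,j,i}T_i.\tag{2}$$

Here the blocks $L^{k,1},\dots,L^{k,s}$ cover $\{1,\dots,m\}$, the weights are bounded below, and both may change with $k$. Their Theorem 3.3 gives strong convergence for boundedly Lipschitzian $F$, with a self-adaptive $\mu_k$, under (t) and

$$0<\underline\alpha\le\alpha_k\le\overline\alpha<1.\tag{3}$$

Condition (t) cannot be weakened. For $F=I-u$ and one averaged mapping it is necessary and sufficient [10, 16]. The remaining question about the parameters is what should replace (3).

The general results for changing operators in [6, 7, 9] allow quasi-nonexpansive mappings and intermittent controls, which we do not consider; see also [2]. For scheme (2), however, they rest on uniform estimates of the kind supplied by (3). Aoyama and Kimura [1, Theorem 3.3] need no relaxation, but they assume that the variations of the operators are summable, which excludes freely changing blocks. It is known that (t) may be insufficient when $\alpha_k\to0$ [17]. The usual argument, due to Maingé [14], still works when $t_k=o(\alpha_k(1-\alpha_k))$. For a viscosity scheme with vanishing parameters, sharp exponents and a sufficient condition wider than a pointwise ratio condition are given in [19].

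In this paper we replace (3) by a capacity condition $(\kappa)$, defined in Section 2. Throughout, $t_k\in(0,1)$, $\alpha_k\in[0,1]$, and $F$ is continuous, strongly monotone and bounded on bounded sets. We prove the following.

- Condition $(\kappa)$ and $\sum t_k=\infty$ imply strong convergence. This holds for the blocks in (2), which we call the *plain* scheme. It also holds for an *extended* scheme, whose blocks may contain further nonexpansive mappings with displacements dominated by those of the $T_i$.
- For the extended scheme, these two conditions are necessary and sufficient for convergence on all problems. No regularity of the parameters is assumed.
- For the plain scheme, a two-sided variant $(\kappa^\circ)$ is always necessary. Condition $(\kappa)$ itself is necessary if $\limsup\alpha_k<1$, or $\{\alpha_k\}$ is monotone, or $\liminf\alpha_k>0$ and $\{t_k\}$ is non-increasing.

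The criterion allows most iterations to be unrelaxed. With $t_k=1/(k+1)$, it is enough to take $\alpha_k=1/2$ once every $o(k^{1/3})$ iterations, and the exponent $1/3$ is sharp.

Our counterexamples move a vector slowly along an orthonormal sequence. This idea goes back to Genel and Lindenstrauss [8], Hundal [12] and Paszkiewicz [15]. Here the motion must also return repeatedly, at prescribed times and with a loss of the optimal order.

Section 2 contains definitions and known facts. Section 3 proves the convergence theorem and its converses. Section 4 applies them to concrete parameters.

## 2. Preliminaries

We use the Hilbert space relations

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,$$
$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.$$

By a *problem* we mean a real Hilbert space $H$, nonexpansive mappings $T_1,\dots,T_m$ on $H$ with $C\neq\emptyset$, and a continuous $F:H\to H$ which is bounded on bounded sets and satisfies $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for some $\eta>0$. Put

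$$r(x)=\max_i\|T_ix-x\|,\qquad\text{so that}\qquad|r(x)-r(y)|\le2\|x-y\|.$$

For $K\ge1$, a nonexpansive mapping $S$ is *$K$-subordinate* if $\|Sx-x\|\le Kr(x)$ for all $x$. Such a mapping fixes every point of $C$. Examples are the $T_i$, products of at most $K$ of them, and convex combinations of such products.

All intervals of indices below consist of integers. Set

$$\beta_k=\alpha_k(1-\alpha_k),\qquad a_k=\sum_{j<k}\alpha_j.$$

For a finite set $E$ of indices, write $t(E)=\sum_{k\in E}t_k$, and similarly $\alpha(E)$ and $\beta(E)$. If $E\ne\emptyset$, let $[E]=[\min E,\max E]$. A *gap* of $E$ is an interval $[e,e')$, where $e<e'$ are consecutive elements of $E$. For $k\in[E]$, let $k^-=\max\{e\in E:e\le k\}$ and $k^+=\min\{e\in E:e\ge k\}$, and put

$$w_E(k)=\begin{cases}1,&a_k-a_{k^-}\le1/2,\\(1+a_{k^+}-a_k)^{-2},&\text{otherwise.}\end{cases}$$

The *capacity* and the *two-sided capacity* of $E$ are

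$$\kappa(E)=\sum_{k\in[E]}\big(t_k+\beta_kw_E(k)\big),\qquad\kappa^\circ(E)=\kappa(E)+\sum_{k\in[E]}\frac{\beta_k}{(1+a_k-a_{k^-})^2}.$$

Our condition on the parameters is

**$(\kappa)$** $t(E_l)\to0$ for every sequence of non-empty finite sets with $\min E_l\to\infty$ and $\sup_l\kappa(E_l)<\infty$.

Condition $(\kappa^\circ)$ is the same statement with $\kappa^\circ$ in place of $\kappa$. Taking singletons shows that $(\kappa)$ implies $t_k\to0$. Since $\beta(E)\le\kappa(E)$,

$$t_k=o(\beta_k)\quad\Longrightarrow\quad(\kappa).\tag{4}$$

For $e\in E$ let $J_e=\{k\in[E]:k^-=e,\ a_k-a_e\le1/2\}$. This is an interval starting at $e$, on which $w_E=1$. Also $\beta(J_e)\le1/2+1/4<1$.

**Lemma 2.1** ([13, Chapter III]). *If $F$ is continuous and strongly monotone on $H$, and $C$ is non-empty, closed and convex, then (1) has a unique solution.*

**Lemma 2.2** (demiclosedness principle, [3, Chapter 4]). *If $T$ is nonexpansive on $H$, $y_n\rightharpoonup y$ and $\|Ty_n-y_n\|\to0$, then $Ty=y$.*

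**Lemma 2.3.** *Let $0<\theta\le\pi/4$, $\alpha\in[0,1]$, $\zeta=1-\alpha+\alpha\exp(\mathrm i\theta)$ and $\varphi=\arg\zeta$. Then*

$$1-\alpha(1-\alpha)\theta^2\le|\zeta|^2\le1,\qquad\tfrac2\pi\alpha\theta\le\varphi\le\theta,\qquad\theta-\varphi\le\tfrac\pi2(1-\alpha)\theta.$$

*Proof.* We have $|\zeta|^2=1-2\alpha(1-\alpha)(1-\cos\theta)\ge\cos^2(\theta/2)$, which gives the first assertion. Also $0\le\varphi\le\theta$ and $\sin\varphi=\alpha\sin\theta/|\zeta|$. Hence $2\alpha\theta/\pi\le\sin\varphi\le\alpha\theta$, and so $2\alpha\theta/\pi\le\varphi\le\pi\alpha\theta/2$. Replacing $\alpha$ by $1-\alpha$ replaces $\varphi$ by $\theta-\varphi$. □

## 3. Main results

Given a problem and parameters $t_k\in(0,1)$, $\alpha_k\in[0,1]$, the *extended scheme* runs as follows.

**Step 1.** Fix an integer $s\ge1$, numbers $\omega\in(0,1]$ and $K\ge1$, and a point $x^1\in H$. Set $k:=1$.

**Step 2.** Choose non-empty finite sets $B_{k,1},\dots,B_{k,s}$ of $K$-subordinate mappings such that every $T_i$ belongs to at least one of them. In each block choose weights $\omega_{k,j,S}\ge\omega$ with sum $1$. Define the *sweep*

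$$\mathcal L_k=U_{k,s}\cdots U_{k,1},\qquad U_{k,j}=(1-\alpha_k)I+\alpha_k\sum_{S\in B_{k,j}}\omega_{k,j,S}S.$$

**Step 3.** Put $\mu_k=(1+\|Fx^k\|^2)^{-1}$ and $z^k=x^k-t_k\mu_kFx^k$.

**Step 4.** Put $x^{k+1}=\mathcal L_kz^k$, increase $k$ by one and go to Step 2.

In the *plain scheme* the blocks contain only the mappings $T_i$, as in (2). Step 3 is a variant of the familiar normalization of the step; compare [5, 14].

We call the parameters *admissible* for one of these schemes if $x^k\to p_*$ in norm for every problem and all choices permitted in Steps 1 and 2. Admissibility for the extended scheme implies admissibility for the plain one.

### 3.1 Sufficiency

**Lemma 3.1.** *Put $K_1=sK$ and $c_1=\omega/(4s^2)$. Each $\mathcal L_k$ is nonexpansive, and for $x\in H$, $p\in C$,*

$$\|\mathcal L_kx-x\|\le K_1\alpha_kr(x),\qquad\|\mathcal L_kx-p\|^2\le\|x-p\|^2-c_1\beta_kr(x)^2.\tag{5}$$

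*Moreover, $\{x^k\}$ is bounded and $\mu:=\inf_k\mu_k>0$.*

*Proof.* Nonexpansiveness is clear. Let $y_0=x$ and $y_j=U_{k,j}y_{j-1}$. Then

$$\|y_j-x\|\le\|y_{j-1}-x\|+\|U_{k,j}x-x\|\le\|y_{j-1}-x\|+K\alpha_kr(x),$$

which gives the first inequality. By convexity of $\|\cdot\|^2$,

$$\|y_j-p\|^2\le\|y_{j-1}-p\|^2-\beta_k\sum_{S\in B_{k,j}}\omega_{k,j,S}\|Sy_{j-1}-y_{j-1}\|^2.$$

Let $\Delta$ be the maximum of $\|Sy_{j-1}-y_{j-1}\|$ over $j\le s$ and $S\in B_{k,j}$. Then $\|y_s-p\|^2\le\|x-p\|^2-\omega\beta_k\Delta^2$ and $\|y_{j-1}-x\|\le(j-1)\Delta$. If $T_i\in B_{k,j}$, it follows that $\|T_ix-x\|\le\Delta+2(j-1)\Delta$. Thus $r(x)\le2s\Delta$, and (5) is proved.

Put $d_k=\|x^k-p_*\|$ and $g_k=\langle Fp_*,p_*-x^k\rangle$. Strong monotonicity gives

$$d_{k+1}^2\le\|z^k-p_*\|^2\le d_k^2-2t_k\mu_k(\eta d_k^2-g_k)+t_k^2\mu_k^2\|Fx^k\|^2.\tag{6}$$

Since $t_k\mu_k\|Fx^k\|^2\le1$, we obtain

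$$d_{k+1}^2\le d_k^2-t_k\mu_k\big(2\eta d_k^2-2\|Fp_*\|d_k-1\big).$$

So there is a constant $d$ such that $d_{k+1}\le d_k$ whenever $d_k\ge d$. In any case $d_{k+1}\le d_k+1$. Hence $d_k\le\max\{d_1,d+1\}$. Consequently $\{Fx^k\}$ is bounded and $\mu>0$. □

We keep the notation $d_k,g_k$, put $r_k=r(x^k)$, and fix $M\ge1$ bounding all $d_k$ and $\mu_k\|Fx^k\|$.

**Lemma 3.2.** *Assume $(\kappa)$ and let $\rho\in(0,1]$. Then $t(\{k\in W:r_k\ge\rho\})\to0$ as $\min W\to\infty$, uniformly over finite intervals $W$ with $t(W)\le1$.*

*Proof.* We have $\|x^{k+1}-\mathcal L_kx^k\|\le Mt_k$. By (5), $d_{k+1}^2\le d_k^2-c_1\beta_kr_k^2+2M^2t_k$. Therefore

$$\sum_{k\in W}\beta_kr_k^2\le3M^2/c_1\qquad\text{if }t(W)\le1.\tag{7}$$

Next we apply the first inequality in (5) at an earlier iterate $x^j$, $j\le k$:

$$\|x^{k+1}-x^j\|\le Mt_k+\|\mathcal L_kx^k-\mathcal L_kx^j\|+\|\mathcal L_kx^j-x^j\|\le Mt_k+\|x^k-x^j\|+K_1\alpha_kr_j.$$

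Summing, and using that $r$ is $2$-Lipschitzian, we get

$$|r_k-r_j|\le2K_1(a_k-a_j)r_j+2Mt([j,k)),\qquad j\le k.\tag{8}$$

Since $t_k\to0$, a sufficiently late interval with $t(W)\le1$ splits into a bounded number of intervals of $t$-mass at most $\rho/(8M)$. We may thus assume that $2Mt(W)\le\rho/4$ and that $E=\{k\in W:r_k\ge\rho\}$ is non-empty. By $(\kappa)$, it suffices to bound $\kappa(E)$ independently of $W$.

For $k\in[E]$, inequality (8) for the pair $k\le k^+$ gives $\rho\le r_k\big(1+2K_1(a_{k^+}-a_k)\big)+\rho/4$. Hence

$$(1+a_{k^+}-a_k)^{-2}\le16K_1^2\rho^{-2}r_k^2.\tag{9}$$

Now let $e\in E$ and $J_e'=\{k\in J_e:a_k-a_e\le1/(8K_1)\}$. By (8), $r_k\ge\frac34r_e-\rho/4\ge\rho/2$ on $J_e'$. If $J_e'\ne J_e$, then $1/(8K_1)<\alpha(J_e')\le1/2$, and so $\beta(J_e')\ge1/(16K_1)$. As $\beta(J_e)<1$, in either case

$$\beta(J_e)\le16K_1\beta(J_e')\le64K_1\rho^{-2}\sum_{k\in J_e}\beta_kr_k^2.$$

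Together with (7) and (9), this yields $\kappa(E)\le1+192K_1^2M^2/(c_1\rho^2)$. □

**Theorem 3.3.** *Let $t_k\in(0,1)$ and $\alpha_k\in[0,1]$ satisfy $\sum t_k=\infty$ and $(\kappa)$. Then, for every problem, every sequence generated by the extended scheme, and hence by the plain scheme, converges strongly to the solution $p_*$ of (1).*

*Proof.* For each $\varepsilon>0$ there is $\rho\in(0,1]$ such that $r_k<\rho$ implies $g_k\le\varepsilon$. Otherwise, boundedness and Lemma 2.2 would give $p\in C$ with $\langle Fp_*,p_*-p\rangle\ge\varepsilon$, contrary to (1). Thus, for $t(W)\le1$,

$$\sum_{k\in W}t_k\max\{g_k,0\}\le\varepsilon+M\|Fp_*\|\,t(\{k\in W:r_k\ge\rho\}).$$

By Lemma 3.2, and since $\varepsilon$ is arbitrary, the left side tends to zero uniformly as $\min W\to\infty$.

From (6) we have

$$d_{k+1}^2\le\exp(-2\eta\mu t_k)\,d_k^2+2t_k\max\{g_k,0\}+M^2t_k^2.$$

For large $n$, let $j(n)$ be the largest $j$ with $t([j,n))\ge1/2$. Then $j(n)\to\infty$, and eventually $t([j(n),n))\le1$. Iterating the last inequality over this interval gives $d_n^2\le\exp(-\eta\mu)\,d_{j(n)}^2+o(1)$. Taking upper limits, we conclude that $d_n\to0$. □

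### 3.2 Necessity

We first build a test problem. Let $H$ have an orthonormal basis $v_0,v_1,\dots$. Write $x(v)=\langle x,v\rangle$ and order $H$ coordinatewise. Let $P$ be the projection onto the cone $H_+=\{x\ge0\}$, so that $Px\ge x$. For $n\ge1$ put

$$\Pi_n=\mathrm{span}\{v_{n-1},v_n\},\qquad\theta_n=\pi/2^{n+1}.$$

For $\nu=0,1,2$, the planes $\Pi_n$ with $n\equiv\nu\pmod3$ are mutually orthogonal. Let $R_\nu$ be the linear isometry which rotates each such $\Pi_n$ by $\theta_n$ and fixes the other basis vectors. The family consists of the seven mappings

$$PR_\nu,\quad PR_\nu^{-1}\quad(\nu=0,1,2),\qquad I.$$

If $PR_\nu x=x$, then $\|PR_\nu x\|=\|R_\nu x\|$, and so $R_\nu x=x$. Hence $C=\{0\}$. We take $Fx=x-v_0$ and $x^1=0$. The solution is $p_*=0$.

For $N\ge1$, let $D_N$ replace $x(v_0)$ by $\min\{x(v_0),x(v_N)\}$ and $x(v_N)$ by $\max\{x(v_0),x(v_N)\}$. This mapping reflects one half-space onto the opposite one and fixes the latter, so it is nonexpansive.

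It is also $8$-subordinate. Indeed, $r(x)\ge\mathrm{dist}(x,H_+)\ge-x(v_N)$. If $x(v_0)>0$, then one of the vectors $PR_1^{\pm1}x$ has $v_0$-coordinate at most $x(v_0)/\sqrt2$, so $r(x)\ge x(v_0)/4$. Therefore

$$\|D_Nx-x\|=\sqrt2\max\{x(v_0)-x(v_N),0\}\le5\sqrt2\,r(x)\le 8r(x).$$

Every sweep will consist of eight singleton blocks. For $\nu=0,1,2$ in turn, we use the pair $PR_\nu,PR_\nu^{-1}$ in one of its two orders. Then we use $I$. The last block holds a *free* mapping, which is a member of the family or, in the extended scheme only, some $D_N$.

All these mappings fix $0$ and preserve $H_+$. Hence $x^k,z^k\in H_+$, their norms are at most $1$, and $\mu_k\ge1/5$.

Let $y,y'\in H_+$ be unit vectors. We say that the index $k$ *links $y$ to $y'$ with loss $\lambda\ge0$* if the sweep can be chosen so that

$$\langle\mathcal L_kx,y'\rangle\ge\langle x,y\rangle-\lambda\|x\|\qquad\forall x\in H_+.\tag{10}$$

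An interval $[b,b')$ links $y$ to $y'$ if there are unit vectors $y_b=y,\dots,y_{b'}=y'$ in $H_+$ such that each $k\in[b,b')$ links $y_k$ to $y_{k+1}$. Its loss is the sum of the individual losses. Note that (10) always holds with $\lambda=1$.

Links use plain sweeps unless stated otherwise. The sign $\lesssim$ denotes an inequality up to an absolute constant factor.

**Lemma 3.4.** *(i) Every index $k$ links $v_n$ to itself with loss $\lesssim4^{-n}\beta_k$.*

*(ii) If $n\ge1$ and $\alpha(J)\ge2^{n+1}$, then the interval $J$ links $v_{n-1}$ to $v_n$, and also $v_n$ to $v_{n-1}$, with loss $\lesssim4^{-n}\beta(J)$.*

*Proof.* Fix $k$ and a unit vector $y\in\Pi_n\cap H_+$. For a given $\nu$ put

$$A_\pm=(1-\alpha_k)I+\alpha_kR_\nu^{\pm1},\qquad V_\pm=(1-\alpha_k)I+\alpha_kPR_\nu^{\pm1}.$$

Then $A_\pm^*=A_\mp$ and $V_\pm x\ge A_\pm x$.

At most one of the planes rotated by $R_\nu$ is not orthogonal to $y$, and its index $j$ satisfies $|j-n|\le1$. A vector in a quadrant can be rotated through a given angle of at most $\pi/4$, in at least one direction, without leaving the quadrant. So $A_+y\ge0$ or $A_-y\ge0$. In the first case, Lemma 2.3 gives

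$$\langle V_-V_+x,y\rangle\ge\langle V_+x,A_+y\rangle\ge\langle x,A_-A_+y\rangle\ge\langle x,y\rangle-4\beta_k\theta_n^2\|x\|,$$

because $A_-A_+$ acts on $\Pi_j$ as multiplication by $|1-\alpha_k+\alpha_k\exp(\mathrm i\theta_j)|^2$. In the second case we use the other order.

Doing this for the three pairs, with $I$ as the free mapping, links $y$ to itself with loss $12\beta_k\theta_n^2$. This proves (i).

Let $\zeta_k,\varphi_k$ be given by Lemma 2.3 for $\theta=\theta_n$ and $\alpha=\alpha_k$. Suppose that $y'\ge0$ is obtained by rotating $y$ in $\Pi_n$ through $\pm\varphi_k$. Take as the free mapping $PR_\nu^{\pm1}$ with $\nu\equiv n$. Since

$$\langle V_\pm x,y'\rangle\ge\langle x,A_\mp y'\rangle=|\zeta_k|\langle x,y\rangle,$$

the index $k$ links $y$ to $y'$ with loss $13\beta_k\theta_n^2$.

To prove (ii), we find $J'\subset J$ such that $\varepsilon=\pi/2-\sum_{k\in J'}\varphi_k$ satisfies

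$$\varepsilon\ge0,\qquad\varepsilon^2\le\pi^2\theta_n^2\beta(J).\tag{11}$$

*Case 1: $\beta(J)\ge1$.* By Lemma 2.3, $\sum_{k\in J}\varphi_k\ge2>\pi/2$. Let $J'$ be the longest initial segment of $J$ on which the sum is at most $\pi/2$. Then $0\le\varepsilon\le\theta_n$.

*Case 2: $\beta(J)<1$.* The indices with $\alpha_k\le1/2$ contribute less than $2$ to $\alpha(J)$. So at least $2^{n+1}-2\ge2^n$ indices have $\alpha_k>1/2$. Let $J'$ consist of $2^n$ of them. As $2^n\theta_n=\pi/2$, Lemma 2.3 gives

$$0\le\varepsilon=\sum_{k\in J'}(\theta_n-\varphi_k)\le\pi\theta_n\beta(J).$$

Thus (11) holds in both cases.

Let $v$ be the initial basis vector and $v'$ the final one. Start from $y=(\cos\varepsilon)v+(\sin\varepsilon)v'$. Rotate towards $v'$ through $\varphi_k$ when $k\in J'$, and stay in place otherwise. This path lies in $H_+$ and ends exactly at $v'$.

For $x\in H_+$ we have $\langle x,y\rangle\ge\langle x,v\rangle-\frac12\varepsilon^2\|x\|$. Hence replacing the first vector $y$ by $v$ adds only $\varepsilon^2/2$ to the loss, and (11) proves (ii). □

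We say that an integer $N\ge0$ *fits* an interval $J$ if $\alpha(J)\le2^{N+5}$ and either $N=0$ or $\alpha(J)\ge2^{N+3}$. Every finite interval has a fitting integer.

**Lemma 3.5.** *For $J=[b,b')$ put*

$$X(J)=\sum_{k\in J}\frac{\beta_k}{(1+a_k-a_b)^2},\qquad Y(J)=\sum_{k\in J}\frac{\beta_k}{(1+a_{b'}-a_k)^2}.$$

*(i) If $N$ fits $J$, then $J$ links $v_0$ to $v_N$ with loss $\lesssim X(J)$, and $v_N$ to $v_0$ with loss $\lesssim Y(J)$.*

*(ii) $J$ links $v_0$ to itself with loss $\lesssim X(J)+Y(J)$.*

*(iii) In the extended scheme, a gap $J$ of a set $E$ links $v_0$ to itself with loss $\lesssim\sum_{k\in J}\beta_kw_E(k)$.*

*Proof.* (i) If $N=0$, stay at $v_0$. Otherwise, for $1\le n\le N$ let

$$I_n=\{k\in J:2^{n+2}\le a_k-a_b<2^{n+3}\}.$$

Since $\alpha_k\le1$, we have $\alpha(I_n)\ge2^{n+2}-1\ge2^{n+1}$. Stay at $v_0$ before $I_1$, pass from $v_{n-1}$ to $v_n$ on $I_n$, and stay at $v_N$ after $I_N$. By Lemma 3.4, the total loss is $\lesssim\sum_{k\in J}4^{-n(k)}\beta_k$, where the level $n(k)$ satisfies $a_k-a_b\le2^{n(k)+5}$. This is $\lesssim X(J)$.

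For the return, argue in the same way with the intervals $\{k\in J:2^{n+2}<a_{b'}-a_k\le2^{n+3}\}$, $n=N,\dots,1$.

(ii) If $\alpha(J)\le32$, apply (i) with $N=0$. Otherwise split $J$ into two intervals whose $\alpha$-masses differ from $\alpha(J)/2$ by at most $1$. The integer $N$ with $2^{N+3}\le\alpha(J)/2-1<2^{N+4}$ fits both. Go to $v_N$ on the first and return on the second.

(iii) Let $J=[e,e')$. If $J=J_e$, stay at $v_0$. Otherwise $\alpha(J_e)>1/2$. Let $N$ fit $J\setminus J_e$. By (i), it suffices to link $v_0$ to $v_N$ on $J_e$ with loss $\lesssim\beta(J_e)$, and we may assume $N\ge1$.

Stay at $v_0$ until $k=\max J_e$. If $\alpha_k\le1/2$, then $\alpha_j\le1/2$ throughout $J_e$. So $\beta(J_e)\ge1/4$, and the trivial link with loss $1$ is sufficient. If $\alpha_k>1/2$, order the three pairs as for staying at $v_0$, and use $D_N$ as the free mapping. For $x\in H_+$,

$$\langle(1-\alpha_k)x+\alpha_kD_Nx,v_N\rangle\ge\alpha_kx(v_0)\ge x(v_0)-2\beta_k\|x\|.$$

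So the last link has loss $\lesssim\beta_k$. □

**Lemma 3.6.** *Let $t_k\to0$. Let $E_l$ be finite sets such that the intervals $[E_l]$ are pairwise disjoint, $\inf_lt(E_l)>0$ and $\sup_lt([E_l])<\infty$. Suppose that every gap of $E_l$ links $v_0$ to itself, and that the total loss over the gaps of $E_l$ is bounded in $l$. Then the sweeps can be chosen so that $x^k\not\to0$.*

*Proof.* On the gaps use the sweeps given by the links. Elsewhere use any plain sweeps of the above form. Suppose that $x^k\to0$. Then also $z^k\to0$.

Fix $l$, write $[E_l]=[b,b']$, and let $y_k,\lambda_k$ be the vectors and losses of the links. Since $z^k=(1-t_k\mu_k)x^k+t_k\mu_kv_0$, inequality (10) gives

$$\langle x^{k+1},y_{k+1}\rangle\ge\langle x^k,y_k\rangle+t_k\mu_k\langle v_0,y_k\rangle-t_k\|x^k\|-\lambda_k\|z^k\|,\qquad b\le k<b'.$$

Here $\langle v_0,y_k\rangle\ge0$ for all $k$, and $y_k=v_0$ for $k\in E_l$. Summation yields

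$$\tfrac15\big(t(E_l)-t_{b'}\big)\le\|x^{b'}\|+\sum_{b\le k<b'}(t_k+\lambda_k)\cdot\sup_{k\ge b}\big(\|x^k\|+\|z^k\|\big).$$

The right side tends to zero as $l\to\infty$. This contradicts $\inf_lt(E_l)>0$. □

We can now prove the two converses of Theorem 3.3.

**Theorem 3.7.** *Parameters $t_k\in(0,1)$, $\alpha_k\in[0,1]$ are admissible for the extended scheme if and only if $\sum t_k=\infty$ and $(\kappa)$ holds.*

*Proof.* Sufficiency is Theorem 3.3. For necessity, we first check, in the spirit of [10], that admissibility even for the plain scheme implies (t). Take the real Hilbert space $\mathbb C$, with $m=s=1$, $Fx=x-1$ and $x^1=0$.

For $T_1=I$ we have $p_*=1$ and $1-x^k=\prod_{j<k}(1-t_j\mu_j)$. Convergence therefore forces $\sum t_k=\infty$.

For $T_1x=\mathrm ix$ we have $p_*=0$ and $|x^{k+1}|\ge|z^k|/\sqrt2$. Hence $t_k\mu_k(1-x^k)=z^k-x^k\to0$. Since $\mu_k\to1/2$, we get $t_k\to0$.

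Now suppose that $(\kappa)$ fails. After passing to a subsequence, there are sets $E_l$ with pairwise disjoint $[E_l]$ and constants $\delta,\Lambda>0$ such that

$$\min E_l\to\infty,\qquad t(E_l)\ge\delta,\qquad\kappa(E_l)\le\Lambda.\tag{12}$$

By Lemmas 3.5(iii) and 3.6, some run of the extended scheme does not converge to the solution of the test problem. □

**Theorem 3.8.** *If $t_k\in(0,1)$, $\alpha_k\in[0,1]$ are admissible for the plain scheme, then (t) and $(\kappa^\circ)$ hold. Moreover, assume one of the following:*

*(a) $\limsup\alpha_k<1$;*

*(b) $\{\alpha_k\}$ is monotone;*

*(c) $\liminf\alpha_k>0$ and $\{t_k\}$ is non-increasing.*

*Then the parameters are admissible for the plain scheme if and only if $\sum t_k=\infty$ and $(\kappa)$ holds.*

*Proof.* The necessity of (t) was shown above. That of $(\kappa^\circ)$ follows from Lemmas 3.5(ii) and 3.6, because the sum of $X(J)+Y(J)$ over the gaps of $E$ is at most $\kappa^\circ(E)$. By Theorem 3.3, it remains to derive $(\kappa)$ from admissibility in the three cases. Only large indices matter.

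*Case (a).* Let $\alpha_k\le\overline\alpha<1$, and let $J=[e,e')$ be a gap of $E$. If $J=J_e$, then $X(J)\le\beta(J_e)$. Otherwise $\beta(J_e)\ge(1-\overline\alpha)/2$, while

$$X(J)\le2\sum_{k\in J}\Big(\frac1{1+a_k-a_e}-\frac1{1+a_{k+1}-a_e}\Big)\le2.$$

So $\kappa^\circ(E)$ is at most a constant multiple of $\kappa(E)$, and $(\kappa^\circ)$ implies $(\kappa)$.

*Case (b).* If (a) does not apply, then eventually $\alpha_k\ge1/2$ and $\beta_k$ is non-increasing. For a gap $J=[e,e')$ we get $X(J)\le\beta_e\sum_{j\ge0}(1+j/2)^{-2}\le3\beta_e$. The conclusion follows as in (a).

*Case (c).* Let $\alpha_k\ge\underline\alpha>0$, and suppose that there are sets as in (12). In this case the constants in $\lesssim$ may depend on $\underline\alpha,\delta,\Lambda$. We first thin out the sets $E_l$ and then enlarge the test problem.

The sets $Q_n=\{k:2^{-n-1}<t_k\le2^{-n}\}$ are finite intervals. Passing to a subsequence, we may assume that no $Q_n$ meets two of the $[E_l]$, and that only sufficiently large $n$ occur. Fix $E=E_l$. With $k^+$ taken relative to $E$, put

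$$\sigma_k=\beta_k(1+k^+-k)^{-2},\qquad\text{so that}\qquad\sum_{k\in[E]}\sigma_k\le\Lambda.$$

Let $E(n)=E\cap Q_n$, $W(n)=[E]\cap Q_n$ and $\varepsilon=\delta/(4\Lambda)$. Call $n$ *good* if $|E(n)|\ge\varepsilon|W(n)|$ and $|E(n)|\ge2^{n/2}$. For any other $n$, either $t(E(n))\le2\varepsilon t(W(n))$ or $t(E(n))\le2^{-n/2}$. Hence the sets $E(n)$ with good $n$ have total $t$-mass at least $\delta/4$.

For good $n$, put $\Gamma=2/\varepsilon$ and

$$G(n)=\{e\in E(n):k^+-k\le\Gamma(k-e)\text{ whenever }e\le k\le\max E(n)\}.$$

If $e\in E(n)\setminus G(n)$, then some gap $[f,f')$ of $E(n)$ satisfies $1\le f+1-e<(f'-f)/\Gamma$. Each gap accounts for at most $(f'-f)/\Gamma$ such points. Therefore

$$|G(n)|\ge|E(n)|-|W(n)|/\Gamma\ge|E(n)|/2.$$

Consider those $e\in G(n)$ for which at least $|E(n)|/4$ elements of $G(n)$ are at most $e$, and at least $n+1$ elements exceed $e$. There are at least $|E(n)|/4-n-1\ge2^{n/2}/8$ of them. Each index lies in at most $n+1$ of the intervals $[e,e+n]$. So one of these points, say $e_n$, satisfies

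$$\sum_{k=e_n}^{e_n+n}\sigma_k\le8(n+1)\Lambda2^{-n/2}.$$

By the definition of $G(n)$,

$$\beta([e_n,e_n+n])\le8(1+\Gamma n)^2(n+1)\Lambda2^{-n/2}.\tag{13}$$

The right side is summable in $n$.

Let $E'$ be the union of the sets $G(n)\cap[1,e_n]$ over all good $n$. Then $t(E')\ge\delta/32$ and $t([E'])\le\Lambda$. If $J=[e,e')$ is a gap of $E'$ and $k\in J$, then

$$a_{e'}-a_k\ge\underline\alpha\,(k^+-k).\tag{14}$$

If $e$ and $e'$ lie in the same $G(n)$, then also $a_k-a_e\ge\underline\alpha(k^+-k)/\Gamma$. For such a gap,

$$X(J)+Y(J)\lesssim\sum_{k\in J}\sigma_k.\tag{15}$$

Every other gap has the form $[e_n,e')$ with $e'>e_n+n+1$. For it, choose $N_n$ fitting $[e_n+n+1,e')$. We do this for all $l$, noting that each $n$ occurs for at most one $l$. Let $\mathcal N$ be the set of $n$ for which $N_n$ is defined and positive.

Now add orthonormal basis vectors $u_j$, $j\in\mathbb Z\setminus\{0\}$, fixed by every $R_\nu$, and put $u_0=v_0$. The cone $H_+$ and the projection $P$ now refer to the enlarged basis. Let $Z$ be the linear isometry with $Zu_j=u_{j+1}$ for all $j$ and $Zv_N=v_N$ for $N\ge1$. Define $D$ by

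$$(Dx)(u_{2n+1})=0\quad(n\in\mathcal N),\qquad(Dx)(v_N)=\Big(x(v_N)^2+\sum_{n\in\mathcal N:\,N_n=N}x(u_{2n+1})^2\Big)^{1/2}\quad(N\ge1),$$

with all other coordinates unchanged. By the reverse triangle inequality, $D$ is nonexpansive.

Add $Z,Z^{-1},D$ to the family. They fix $0$ and preserve $H_+$, and still $C=\{0\}$. A sweep now consists of the three pairs, then $Z^{-1},Z,D,I$, and finally two free members of the family.

The relaxed pair $Z^{-1},Z$ acts as $(1-2\beta_k)I+\beta_k(Z+Z^{-1})$. It preserves the coordinates $v_N$, $N\ge1$. On $H_+$, it lowers any other coordinate by at most $2\beta_k\|x\|$. The relaxed mapping $D$ lowers none of the coordinates $v_N$ and $u_{2j}$. So the links in Lemma 3.4 acquire an extra loss of at most $2\beta_k$ per index, and only at the levels $n\le1$. Thus Lemmas 3.4, 3.5(i), 3.5(ii) and 3.6 remain valid.

In the same way, the free mappings $Z,Z$ link $u_{2j}$ to $u_{2j+2}$. For $n\in\mathcal N$, the free mappings $Z,D$, in this order, link $u_{2n}$ to $v_{N_n}$. In both cases the loss is $\lesssim\beta_k+1-\alpha_k^2\lesssim\beta_k$.

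Consequently the $n+1$ indices of $[e_n,e_n+n]$ link $v_0$ to $v_{N_n}$ with loss $\lesssim\beta([e_n,e_n+n])$. If $N_n=0$, we simply stay at $v_0$. By Lemma 3.5(i) and (14), the rest of the gap $J=[e_n,e')$ links $v_{N_n}$ to $v_0$ with loss $\lesssim\sum_{k\in J}\sigma_k$.

The remaining gaps are handled by Lemma 3.5(ii) and (15). By (13), the total loss over the gaps of $E'$ is bounded in $l$. Lemma 3.6, applied to the sets $E'$, now contradicts admissibility. □

**Remark 3.9.** 1. By (4), conditions (t) and (3) imply $(\kappa)$. After Lemma 3.1, the proof of Theorem 3.3 uses Step 3 only through two facts: $\{x^k\}$ is bounded, and $\mu_k$ stays between positive constants. For boundedly Lipschitzian $F$ and the rule for $\mu_k$ in [4], these facts are Lemma 3.1 and inequality (10) of that paper. Hence [4, Theorem 3.3] follows from our argument. Step 3 needs neither a Lipschitz condition nor the second orbit computed in [4].

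2. Necessity refers to convergence for all problems and all permitted blocks. Our counterexamples have $m\le10$ and $s\le12$. We do not claim necessity for each fixed smaller $m$ or $s$. For the plain scheme outside (a)–(c), we have shown only that, given (t), condition $(\kappa)$ is sufficient and $(\kappa^\circ)$ is necessary.

## 4. Applications

### 4.1 How rarely one may relax

Let $t_k=(k+1)^{-q}$ with $0<q\le1$. First take $\alpha_k=(k+1)^{-b}$ or $\alpha_k=1-(k+1)^{-b}$, where $b>0$. These parameters are admissible, for either scheme, exactly when $b<q$. Sufficiency follows from (4). If $b\ge q$, then $\beta_k\le t_k$, and late intervals $E$ with $1\le t(E)\le2$ violate $(\kappa^\circ)$.

A different exponent appears when relaxation is used only occasionally.

**Corollary 4.1.** *Let $t_k=(k+1)^{-q}$, $0<q\le1$, and $\alpha_k\in[0,1]$.*

*(i) Suppose that $\inf_j\beta_{k_j}>0$ for indices $k_1<k_2<\cdots$ with $k_{j+1}-k_j=o(k_j^{q/3})$. Then the parameters are admissible for both schemes, whatever the other $\alpha_k$ are.*

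*(ii) If the parameters are admissible for the plain scheme, then*

$$n^{q/3-1}\,|\{k\le n:\alpha_k<1\}|\to\infty.$$

*Proof.* (i) Put $\ell_j=k_{j+1}-k_j$ and $I_j=(k_j,k_{j+1}]$. Then $t(I_j)\le\ell_jk_j^{-q}=o((1+\ell_j)^{-2})$. If $E$ meets $I_j$, then, except possibly for the first such $j$, we have $k_j\in[E]$ and $w_E(k_j)\ge(1+\ell_j)^{-2}$. Therefore $t(E)\le o(1)\,(1+\kappa(E))$ as $\min E\to\infty$. So $(\kappa)$ holds.

(ii) Call $k$ *relaxed* if $\alpha_k<1$. Suppose that, for some $B>0$ and infinitely many $n$, at most $Bn^{1-q/3}$ indices $k\le n$ are relaxed. The interval $(n/2,n]$ contains at least $n^{1-q}$ disjoint intervals of $\lfloor n^q/4\rfloor$ indices each. One of them, $W$, contains at most $Bn^{2q/3}$ relaxed indices.

Let $h=n^{q/3}/(32B)$. Let $E$ consist of the points of $W$ at distance greater than $h$ from all relaxed indices in $W$. For large $n$ we have $|E|\ge n^q/8$, so $t(E)\ge1/16$. Also $t(W)\le1/2$.

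Only relaxed indices have $\beta_k\ne0$. For a relaxed $k\in[E]$, both $a_k-a_{k^-}$ and $a_{k^+}-a_k$ are at least $h-1$. Hence

$$\kappa^\circ(E)\le\tfrac12+Bn^{2q/3}h^{-2}=\tfrac12+1024B^3.$$

This violates $(\kappa^\circ)$, contrary to Theorem 3.8. □

In particular, let $b\ge1$ and

$$t_k=\frac1{k+1},\qquad\alpha_k=\begin{cases}1/2,&k=\lfloor j^b\rfloor\text{ for some }j,\\1,&\text{otherwise.}\end{cases}\tag{16}$$

Near $k$ the relaxed indices are spaced $O(k^{1-1/b})$ apart, and there are $O(n^{1/b})$ of them up to $n$. So (16) is admissible, for either scheme, if and only if $b<3/2$.

### 4.2 Comparison with finite-dimensional spaces

In finite dimensions it is enough to test $(\kappa)$ on intervals. For an interval $W$ we have $\kappa(W)=t(W)+\beta(W)$.

**Proposition 4.2.** *Let $\dim H<\infty$ and $\sum t_k=\infty$, and suppose that $(\kappa)$ holds for sequences of intervals. Then every sequence generated by the extended scheme converges to $p_*$.*

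*Proof.* Singletons are intervals, so $t_k\to0$. We have $\mathrm{dist}(x^{k+1},C)\le\mathrm{dist}(x^k,C)+Mt_k$. Suppose that $\mathrm{dist}(x^n,C)\ge2\varepsilon$ for infinitely many $n$, where $0<\varepsilon\le1$.

For large such $n$, choose $W=[j,n)$ with $\varepsilon/(2M)\le t(W)\le\varepsilon/M$. Then $j\to\infty$, and $\mathrm{dist}(x^k,C)\ge\varepsilon$ on $W$. By compactness, $r_k\ge\rho$ on $W$ for some $\rho>0$ independent of $n$. Inequality (7), whose proof did not use $(\kappa)$, now bounds $\beta(W)$. This contradicts the hypothesis.

Hence $\mathrm{dist}(x^k,C)\to0$, and so $r_k\to0$. The conclusion of Lemma 3.2 therefore holds, and the proof of Theorem 3.3 applies. □

For the parameters (16), a late interval containing a bounded number of relaxed indices has $t$-mass tending to zero, whatever $b$ is. Thus no finite-dimensional problem detects the threshold $b=3/2$.

## 5. Conclusion

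We have replaced the requirement that the relaxation parameters stay away from $0$ and $1$ by a capacity condition, for a continuous strongly monotone mapping that is bounded on bounded sets. Together with $\sum t_k=\infty$, this condition describes all admissible parameters of the extended scheme. It also describes those of the plain scheme under any one of assumptions (a)–(c) of Theorem 3.8. An exact description for the plain scheme without these assumptions is left open.
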